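# A SHORT SOLUTION OF THE EXPONENTIAL BANDIT PROBLEM WITH ONE ARM KNOWN AND BATCH SAMPLING

Claude

*Autonomous unpublished manuscript*

Two arms each yield a batch of $m$ exponential observations per pull. One has rate 1, and the other has an unknown rate whose prior distribution is gamma with shape $\alpha>1$. Hamada (1995) obtained an explicit formula for the maximum expected sum of the observations over $n$ stages, and an equation for the critical value that determines the optimal strategy.

This paper gives a short, self-contained proof of that theorem, including its recursions for the coefficients. After a normalization, the optimality equation can be differentiated $m$ times, and the recursions become Taylor's formula at the earlier critical values. The critical value is the smallest positive root of Hamada's equation. For $n\ge2$, it is the only positive root if and only if $m$ is odd.

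*Key words:* Bandit problem. Batch sampling. Critical value. Dynamic programming. Gamma distribution. Repeated integration.

## 1. Introduction

Consider two arms $a_0$ and $a_1$, one of which is pulled at each of $n$ stages. A pull of $a_0$ gives $m$ independent exponential observations with rate 1, and a pull of $a_1$ gives $m$ such observations with an unknown rate $u$. The prior density of $u$ is $w^\alpha u^{\alpha-1}e^{-wu}/\Gamma(\alpha)$, where $w>0$ and $\alpha>1$. A batch from $a_1$ with sum $z$ changes $(w,\alpha)$ into $(w+z,\alpha+m)$. The aim is to make the expected total of all observations as large as possible.

Problems with one arm known go back to Bradt, Johnson and Karlin [2], and their reduction to stopping problems is classical (see Berry and Fristedt [1]). Burnetas and Katehakis [3] analysed the finite horizon problem asymptotically for exponential families, and Yu [7] proved monotonicity properties for such families with conjugate priors. Hamada treated the present problem for $m=1$ in [4] and solved it explicitly for every $m$ in [5, Theorem 3]. His proof, the only one known to us, uses four identities for $m$-fold integrals. It then evaluates the optimality equation by an induction on the horizon, with a second induction over the intervals between critical values.

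The proof below evaluates none of these integrals. We multiply the value function by the normalizing integral of the prior, which turns the expectation into repeated integration. Differentiation then determines the solution on each interval up to a polynomial of degree less than $m$. Matching derivatives at the end points gives Hamada's coefficients directly. No result of [5] is used.

The tools are standard. A similar normalization, by the marginal density of the data, appears in Kolnogorov and Grunev [6, Section 3]. The factor $e^w$ in Section 2 amounts to a change of measure to the known arm, a device that we recall from [3]. Matching derivatives is familiar from splines and free boundary problems. The theorems themselves are Hamada's, apart from one clarification. In [5] the critical value is called the unique root of an equation, and no range is specified. This is true on the interval where the equation is derived, but we show that it is false on $(0,\infty)$ when $m$ is even.

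Section 2 normalizes the optimality equation and establishes the critical values. Section 3 proves the explicit formula. Section 4 notes the consequence for gamma observations.

## 2. Formulation and normalization

The integer $m\ge1$ is fixed and omitted from subscripts. Write $D=-d/dw$ and $x^+=\max\{x,0\}$, and put

$$
h_\alpha(w)=\int_0^\infty u^{\alpha-1}e^{-wu}\,du=\Gamma(\alpha)w^{-\alpha},
\qquad
Tf(w)=\int_0^\infty f(w+z)\frac{z^{m-1}}{(m-1)!}\,dz .
$$

For every $\alpha>0$ we have $Dh_\alpha=h_{\alpha+1}$ and $Th_{\alpha+m}=h_\alpha$.

Given $u$, the sum of a batch from $a_1$ has density $u^mz^{m-1}e^{-uz}/(m-1)!$. Averaging over the prior, we find that the maximum expected reward $F_n(w,\alpha)$ satisfies $F_0=0$ and

$$
F_n(w,\alpha)=\max\{m+F_{n-1}(w,\alpha),\ F_n^1(w,\alpha)\}, \tag{2.1}
$$

$$
F_n^1(w,\alpha)=\frac{mw}{\alpha-1}+\int_0^\infty F_{n-1}(w+z,\alpha+m)\,\frac{h_{\alpha+m}(w+z)}{h_\alpha(w)}\,\frac{z^{m-1}}{(m-1)!}\,dz . \tag{2.2}
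$$

Define the following functions of $w>0$:

$$
V_{n,\alpha}=h_\alpha\,\frac{F_n(\cdot,\alpha)-nm}{m},\qquad
U_{n,\alpha}=h_\alpha\,\frac{F_n^1(\cdot,\alpha)-nm}{m},\qquad
g_\alpha=h_{\alpha-1}-h_\alpha .
$$

Since $g_\alpha(w)=h_\alpha(w)\{w/(\alpha-1)-1\}$, equations (2.1) and (2.2) become

$$
U_{n,\alpha}=g_\alpha+TV_{n-1,\alpha+m},\qquad
V_{n,\alpha}=\max\{V_{n-1,\alpha},U_{n,\alpha}\},\qquad V_{0,\alpha}=0. \tag{2.3}
$$

**LEMMA 1.** *For $n\ge1$ and $\alpha>1$, the function $U_{n,\alpha}$ has $m$ continuous derivatives on $(0,\infty)$, and*

$$
D^mU_{n,\alpha}=g_{\alpha+m}+V_{n-1,\alpha+m}, \tag{2.4}
$$

$$
h_{\alpha-1}-h_\alpha\le U_{n,\alpha}\le nh_{\alpha-1}-h_\alpha . \tag{2.5}
$$

PROOF. Suppose that, for all $\alpha>1$, the function $V_{n-1,\alpha}$ is continuous and $0\le V_{n-1,\alpha}\le(n-1)h_{\alpha-1}$. This holds for $n=1$. Then $0\le TV_{n-1,\alpha+m}\le(n-1)h_{\alpha-1}$, which is (2.5). By Cauchy's formula for repeated integration, $T$ is the $m$th iterate of $f\mapsto\int_w^\infty f(x)\,dx$. This gives the differentiability and (2.4). Finally, (2.3) and (2.5) carry the supposition from $n-1$ to $n$. $\square$

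**THEOREM 1.** *For $n\ge1$ and $\alpha>1$,*

(i) $V_{n,\alpha}=U_{n,\alpha}^+$,

(ii) *there is a number $r_n(\alpha)\in[(\alpha-1)/n,\ \alpha-1]$ such that $U_{n,\alpha}(w)$ has the sign of $w-r_n(\alpha)$ for all $w>0$, and*

(iii) *$r_n(\alpha)<r_{n-1}(\alpha+m)$ if $n\ge2$.*

PROOF. By (2.3), $V_{n,\alpha}$ is nondecreasing in $n$, and hence so is $U_{n,\alpha}$. Thus $V_{n,\alpha}=\max\{0,U_{1,\alpha},\dots,U_{n,\alpha}\}=U_{n,\alpha}^+$, which is (i). With $U_{0,\alpha}=0$, it follows that

$$
e^wU_{n,\alpha}(w)=\int_0^\infty(1-u)u^{\alpha-2}e^{(1-u)w}\,du
+\int_0^\infty\{e^{w+z}U_{n-1,\alpha+m}(w+z)\}^+\,\frac{z^{m-1}e^{-z}}{(m-1)!}\,dz .
$$

For each $u\ne1$, the first integrand is strictly increasing in $w$ and strictly decreasing in $\alpha$. By induction on $n$, so is $e^wU_{n,\alpha}(w)$. By (2.5), this continuous function of $w$ is nonpositive at $(\alpha-1)/n$ and nonnegative at $\alpha-1$, which proves (ii). Part (iii) follows from $U_{n,\alpha}\ge U_{n-1,\alpha}>U_{n-1,\alpha+m}$. $\square$

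Thus $r_n(\alpha)$ is the unique root of $F_n^1(w,\alpha)=nm$, and $a_1$ is optimal exactly when $w\ge r_n(\alpha)$.

## 3. Calculation of the value function and critical values

For given $n$ and $\alpha$, put

$$
\rho_i=r_i(\alpha+(n-i)m)\quad(1\le i\le n),\qquad
q_k(w)=\frac{(\rho_1-w)^k}{k!},\qquad
(\alpha)_l=\frac{\Gamma(\alpha+l)}{\Gamma(\alpha)}\quad(l\ge-1).
$$

By Theorem 1, $\rho_1>\dots>\rho_n>0$. Replacing $(n,\alpha)$ by $(n-1,\alpha+m)$ leaves $\rho_1,\dots,\rho_{n-1}$ and the $q_k$ unchanged.

The coefficients $C_{n,k,i}(\alpha)$, for $1\le i\le n-1$ and $0\le k<(n-i)m$, are defined recursively in $n$ by

$$
C_{n,k,i}(\alpha)=(\alpha)_m\,C_{n-1,k-m,i}(\alpha+m)\qquad(k\ge m), \tag{3.1}
$$

$$
C_{n,k,i}(\alpha)=\sum_{l=k}^{m-1}B_{i,l}\,\frac{(\rho_i-\rho_1)^{l-k}}{(l-k)!}\qquad(k<m), \tag{3.2}
$$

where

$$
B_{i,l}=(\alpha)_{l-1}\,\rho_i^{1-\alpha-l}-(\alpha)_l\,\rho_i^{-\alpha-l}+S_{i,l}(\rho_i)-S_{i+1,l}(\rho_i),
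$$

$$
S_{s,l}(w)=(\alpha)_m\sum_{j=0}^{(n-s)m-1}\ \sum_{t=1}^{s-1}C_{n-1,j,t}(\alpha+m)\,q_{j+m-l}(w)\qquad(1\le s\le n,\ 0\le l\le m).
$$

Empty sums are zero, so $S_{1,l}=S_{n,l}=0$.

These are exactly the coefficients $C_{n,k,i,m}(\alpha)$ of [5], where $(\alpha)_l$ is written ${}_{\alpha+l-1}\mathbf P_l$ and (3.2) is displayed as three cases. For $2\le i\le n-2$ the formulas agree term by term. For $i=n-1$ the sum $S_{i+1,l}$ is empty. For $i=1$ only the term $l=k$ remains and $S_{2,k}(\rho_1)=0$, which leaves $(\alpha)_{k-1}\rho_1^{1-\alpha-k}-(\alpha)_k\rho_1^{-\alpha-k}$.

**THEOREM 2** (Hamada [5, Theorem 3]). *For integers $m,n\ge1$, $w>0$ and $\alpha>1$,*

$$
F_n(w,\alpha)=
\begin{cases}
nm, & \text{if } 0<w<\rho_n,\\
A_{n,s}(w,\alpha), & \text{if } \rho_s\le w<\rho_{s-1},\quad 2\le s\le n,\\
nmw/(\alpha-1), & \text{if } \rho_1\le w,
\end{cases}
$$

*where*

$$
A_{n,s}(w,\alpha)=\frac{(n-s+1)mw}{\alpha-1}+(s-1)m+mw^\alpha\sum_{k=0}^{(n-s+1)m-1}\ \sum_{i=1}^{s-1}C_{n,k,i}(\alpha)\,q_k(w).
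$$

*Moreover $r_1(\alpha)=\alpha-1$, and for $n\ge2$ the critical value $r_n(\alpha)$ is the unique root in $(0,\rho_{n-1}]$ of*

$$
-1+\frac{w}{\alpha-1}+w^\alpha\sum_{k=0}^{m-1}\sum_{i=1}^{n-1}C_{n,k,i}(\alpha)\,q_k(w)=0. \tag{3.3}
$$

PROOF. The points $\rho_1,\dots,\rho_{n-1}$ cut $(0,\infty)$ into intervals $J_1,\dots,J_n$, numbered from the right, with $\rho_i$ included in both $J_i$ and $J_{i+1}$. Put

$$
\varphi(w)=\frac{g_\alpha(w)}{\Gamma(\alpha)}=w^{-\alpha}\Bigl(\frac{w}{\alpha-1}-1\Bigr).
$$

We show by induction on $n$, for all $\alpha>1$, that

$$
\frac{U_{n,\alpha}}{\Gamma(\alpha)}=(n-s+1)\varphi+\sum_{k=0}^{(n-s+1)m-1}\ \sum_{i=1}^{s-1}C_{n,k,i}(\alpha)\,q_k\qquad\text{on }J_s,\quad 1\le s\le n. \tag{3.4}
$$

For $n=1$ this says $U_{1,\alpha}=g_\alpha$. Let $n\ge2$. By Theorem 1, $V_{n-1,\alpha+m}$ equals $U_{n-1,\alpha+m}$ on $J_1,\dots,J_{n-1}$ and vanishes on $J_n$. The induction hypothesis therefore gives

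$$
V_{n-1,\alpha+m}=(n-s)g_{\alpha+m}+\Gamma(\alpha)S_{s,m}\qquad\text{on }J_s,\quad 1\le s\le n .
$$

Since $D^l\varphi=g_{\alpha+l}/\Gamma(\alpha)$ and $D^lS_{s,0}=S_{s,l}$, it follows from (2.4) that

$$
\frac{U_{n,\alpha}}{\Gamma(\alpha)}=(n-s+1)\varphi+S_{s,0}+R_s\qquad\text{on }J_s, \tag{3.5}
$$

where $R_s$ is a polynomial of degree less than $m$. By (2.5), $U_{n,\alpha}$ tends to 0 as $w\to\infty$, as does $\varphi$. Hence $R_1=0$.

By Lemma 1, the expressions (3.5) for $s=i$ and $s=i+1$ have the same derivatives of orders $0\le l<m$ at $\rho_i$. That is,

$$
D^l(R_{i+1}-R_i)(\rho_i)=D^l\varphi(\rho_i)+S_{i,l}(\rho_i)-S_{i+1,l}(\rho_i)=B_{i,l}.
$$

Taylor's formula, followed by the binomial theorem for $\rho_i-w=(\rho_i-\rho_1)+(\rho_1-w)$ and by (3.2), gives

$$
R_{i+1}(w)-R_i(w)=\sum_{l=0}^{m-1}B_{i,l}\frac{(\rho_i-w)^l}{l!}=\sum_{k=0}^{m-1}C_{n,k,i}(\alpha)\,q_k(w).
$$

Summing over $i<s$ shows that $R_s$ is the part of the double sum in (3.4) with $k<m$. By (3.1), $S_{s,0}$ is the part with $k\ge m$. This proves (3.4).

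By Theorem 1, $F_n=nm$ for $w<\rho_n$, and $F_n=nm+mw^\alpha U_{n,\alpha}/\Gamma(\alpha)$ for $w\ge\rho_n$. Substituting (3.4) gives the formula for $F_n$. On $J_n=(0,\rho_{n-1}]$, the left side of (3.3) equals $w^\alpha U_{n,\alpha}(w)/\Gamma(\alpha)$, so the assertions on the critical values follow from Theorem 1 (ii) and (iii). $\square$

The coefficients in (3.3) involve only $\rho_1,\dots,\rho_{n-1}$. The critical values can thus be calculated one after another, each as the smallest positive root of its equation. The next result decides whether there are larger roots.

**THEOREM 3.** *For $n\ge2$ and $\alpha>1$, $r_n(\alpha)$ is the only positive root of (3.3) if and only if $m$ is odd.*

PROOF. The left side of (3.3) is $w^\alpha(\varphi+R_n)$. By (2.3) and (3.5),

$$
\Gamma(\alpha)R_n(w)=\int_0^\infty V_{n-1,\alpha+m}(x)\frac{(x-w)^{m-1}}{(m-1)!}\,dx \tag{3.6}
$$

for $w\in J_n$, because $V_{n-1,\alpha+m}$ vanishes on $J_n$. Both sides are polynomials, so (3.6) holds for every $w$.

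If $m$ is odd, the integrand is nonnegative. Dropping the range $x<w$ gives $\varphi+R_n\ge U_{n,\alpha}/\Gamma(\alpha)>0$ for $w>\rho_n$.

If $m$ is even, $R_n$ has degree $m-1$ and a negative leading coefficient. Then $\varphi+R_n$ is positive at $\rho_{n-1}$ and tends to $-\infty$, so it has a second root. $\square$

REMARKS. (i) For $m=n=\alpha=2$, equation (3.3) reduces to $(w+3)(w^2-12w+9)=0$, whose positive roots are $6\pm3\sqrt3$. The smaller one, $0.8038\ldots$, is the value in Table 1 of [5].

(ii) For even $m$, the range in Theorem 2 cannot in general be replaced by $[(\alpha-1)/n,\alpha-1]$ either. The ratio $F_n/(nm)$ is at most $E\max\{1,1/u\}$, its value when $u$ is revealed. It tends to this bound by the law of large numbers, since one may pull $a_1$ for $\lfloor\sqrt n\rfloor$ stages and then keep the arm that appears better. For $m=2$, dominated convergence in (3.6) therefore gives

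$$
\lim_{n\to\infty}\frac{\Gamma(\alpha)R_n(\alpha-1)}{n}=\int_0^1(1-u)u^{\alpha-2}\{1-(\alpha-1)u\}\,du=\frac{3-\alpha}{\alpha^2-1}.
$$

Since $\varphi(\alpha-1)=0$, the left side of (3.3) is negative at $\alpha-1$ when $\alpha>3$ and $n$ is large. It then has a second root between $r_n(\alpha)$ and $\alpha-1$.

## 4. Application to gamma observations

Suppose instead that each pull gives a single gamma observation with known integer shape $m$, the rate being 1 for $a_0$ and $u$ for $a_1$. Equations (2.1) and (2.2) were derived from the distribution of the batch sum alone, and that is this gamma distribution. Hence Theorems 1–3 apply without change, which also gives [5, Theorem 4].
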